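# No Merge Rule Makes Distinct Counting Both Private and Precise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Desfontaines, Lochbihler and Basin proved that an unbiased cardinality estimator cannot be precise if its sketches of $N$ or more users are private against an attacker with no prior knowledge. Their theorem assumes that insertion is idempotent and commutative, and that merging reproduces the sketch of the union exactly. They asked which axioms such a result needs.

We show that it needs none. For arbitrary randomized operations and unbounded memory, the same privacy requirement rules out every constant-factor approximation at cardinality $O(N^2\log N)$. Beyond that point, the multiplicative error grows polynomially. The threshold is optimal up to logarithmic factors: a summary that violates the axioms can count up to $N^2/\mathrm{polylog}\,N$ on computations of polynomial length, while one that obeys them fails at $O(N\log N)$.

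**Keywords:** sketch privacy, cardinality estimators, mergeable summaries

## 1 Introduction

Systems that count distinct users usually store a *sketch* of each part of their data, and answer queries by merging sketches. Sketches are kept for a long time and read by many people, so it matters whether they reveal who was counted.

Desfontaines, Lochbihler and Basin [5] studied this question under a deliberately weak requirement, $\varepsilon$-sketch privacy above cardinality $N$. Their main theorem states that an unbiased estimator meeting it has unbounded relative error. The proof relies on axioms which make the distribution of a sketch depend only on the set of users it represents. A designer could respond by giving up those axioms.

**Example 1.** A service keeps one sketch per website and day, and promises to protect those with at least $N$ visitors. It stores smaller sets in the clear. In larger sketches, it adds noise at each insertion, and uses the identifiers of early visitors as keys to encrypt information about later ones. It merges sketches by concatenation, which loses nothing. The theorem of [5] does not cover this design. Lower bounds for differential privacy do not cover it either, since the service never promised differential privacy. ∎

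We prove that every design of this kind fails. Our contributions are the following.

1. We state sketch privacy for summaries with arbitrary operations (Sections 3 and 4).
2. We prove that no such summary is both private and precise (Section 5). This removes idempotence, commutativity, exact merging and unbiasedness from the impossibility result of [5]. At cardinalities $O(n)$, the estimate can be wrong by a factor $\tilde\Omega\big((n/(e^\varepsilon N^2))^{1/6}\big)$.
3. We show that the threshold $N^2$ is optimal up to logarithmic factors, and that the result is false if privacy may fail with probability $2/N$ (Section 6).

## 2 Previous work

The closest result is that of [5]. Under the axioms, it bounds the variance of an unbiased estimator at cardinality $n$ from below by $(c^{-k}-1)(n-kN)$, where $c=1-e^{-\varepsilon}$ and $k\le n/N$. The conclusion of that paper asks for minimal axioms leading to such an impossibility. We know of no earlier lower bound for sketch privacy without the axioms.

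Later work mostly concerns differential privacy. Standard sketches can satisfy it if the hash function is secret [4, 6, 18]. With a public hash function, the noisy sketches of Pagh and Stausholm [15] and of Hehir, Ting and Cormode [11] can be merged, but their noise grows with every merge. Pan-private algorithms [7, 14] protect the memory state of a single stream.

On the negative side, McGregor et al. [13] prove an additive lower bound of order about $\sqrt n$ for two parties. Chen, Ghazi, Kumar and Manurangsi [3] prove an $\Omega(n)$ bound when $n$ parties each send a differentially private message about one element. These bounds need no axioms, but they assume much more privacy than we do. Sketch privacy does not protect a one-element sketch at all, and it allows the elements of a stream to serve as keys for one another.

Our proof uses several known tools. Moment matching for distinct elements is due to Raskhodnikova et al. [16]; see also Wu and Yang [20]. Changing one Poisson mixture at a time follows [3]. Spread measures come from combinatorics [9], and our lower-tail estimate is a weighted Janson inequality [12, 17]. The new step is Lemma 7, which derives spreadness from a privacy guarantee about single elements. It plays the role that unpredictable sources play in [13]. The construction in Section 6.2 uses random signs [2], geometric levels [8] and randomized response [19].

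## 3 Mergeable summaries

Elements come from a finite universe $\mathcal U$ of size $u$.

**Definition 2.** A *mergeable summary* consists of a countable set of sketches, a distribution for the empty sketch, and randomized operations $\mathit{add}(M,e)$, $\mathit{merge}(M,M')$ and $\mathit{estimate}(M)$. The first two return a sketch, and the last returns a real number. Every call uses fresh independent coins.

A sketch may now depend on how it was built, so accuracy must be defined accordingly.

**Definition 3.** A *history* $H$ is an expression built from empty sketches by $\mathit{add}$ and $\mathit{merge}$ operations. Its *cardinality* $|H|$ is the number of distinct elements in it. A *pattern* is a history up to a permutation of $\mathcal U$. The estimate $\hat m$ on a pattern is obtained by applying a uniformly random permutation, evaluating the history, and calling $\mathit{estimate}$.

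The deterministic and probabilistic estimators of [5] are mergeable summaries. For them, every pattern of cardinality $m$ gives the sketch of a uniformly random $m$-set, so Definition 3 measures accuracy as [5] does.

## 4 Modeling privacy

The attacker knows the algorithm, sees one sketch, and wants to learn whether a target $t$ was added to it. Let $\mathbb P_j$ describe the following experiment. A uniformly random $j$-set $E$ is added to the empty sketch in uniformly random order, producing a sketch $M$.

**Definition 4** (following [5]). A mergeable summary satisfies *$(\varepsilon,\delta)$-sketch privacy above cardinality $N$* if, for all $N\le j<u$, all $t\in\mathcal U$ and all sets $\mathcal S$ of sketches,
$$\mathbb P_j[M\in\mathcal S\mid t\in E]\le e^\varepsilon\,\mathbb P_j[M\in\mathcal S\mid t\notin E]+\delta .$$
When $\delta=0$, we speak of *$\varepsilon$-sketch privacy*.

The definition asks nothing of merged sketches or of streams with repetitions, which makes the negative result stronger. Since $\mathbb P_j[M\in\mathcal S]$ is an average of the two conditional probabilities, it implies
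$$\mathbb P_j[M\in\mathcal S\mid t\in E]\le e^\varepsilon\,\mathbb P_j[M\in\mathcal S]+\delta. \tag{1}$$

If the summary uses a random hash function, the attacker knows it, and privacy is required for each choice of it. Theorem 5 then applies to each choice, and hence to their mixture.

## 5 Private mergeable summaries are imprecise

The attack of [5] checks whether adding $t$ changes the sketch. Without idempotence, this test says nothing. We instead exhibit two random histories of very different cardinalities that no private summary can tell apart.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $n\ge2$ be integers, let $\varepsilon\ge0$ and $K\ge1$, and put $d=\lceil4\ln n/\ln(2N)\rceil$. Suppose that $u\ge n^3$ and*
$$n\ge C\,e^\varepsilon K^3N^2d^4\ln n. \tag{2}$$
*Then there are random histories $H_0$ and $H_1$, whose distributions are invariant under permutations of $\mathcal U$, such that:*

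1. *Except with probability $n^{-1/3}$, both have at most $400dn$ operations, and*
$$KN\le|H_0|\le n/K,\qquad n\le|H_1|\le3n.$$
2. *For every mergeable summary with $(\varepsilon,n^{-2})$-sketch privacy above cardinality $N$, the sketches of $H_0$ and $H_1$ are at statistical distance at most $n^{-1/3}$.*

For fixed $\varepsilon$ and $K$, condition (2) holds for some $n=O(N^2\log N)$, because $d$ is then bounded. For larger $n$, one can take $K$ of order $(n/(e^\varepsilon N^2\ln^5n))^{1/3}$.

**Corollary 6.** *Under these hypotheses, every such summary has the following properties.*

1. *On some pattern of cardinality $m\in[KN,3n]$, the estimate lies outside $(m/\sqrt K,\,m\sqrt K\,]$ with probability at least $\frac12-2n^{-1/3}$.*
2. *If $\mathbb E\hat m\ge m/2$ on all patterns of cardinality $m\in[n,3n]$, then $\mathbb E\hat m^2>Km^2/100$ on some pattern of cardinality $m\in[KN,3n]$.*

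In particular, an asymptotically unbiased summary has unbounded relative standard error. It is therefore not *precise* in the sense of [5].

*Proof.* Put $\gamma=n^{-1/3}$, so that $\gamma\le\min(1/K,1/2)$. By invariance, each $H_b$ is a mixture of randomly permuted patterns.

The probability that $\hat m>n/\sqrt K$ on $H_0$ and the probability that $\hat m\le n/\sqrt K$ on $H_1$ sum to at least $1-\gamma$. Discarding histories of exceptional cardinality costs at most $2\gamma$. The first claim follows by averaging.

Suppose the second claim fails. For $m\in[n,3n]$, Cauchy–Schwarz gives $m/2\le m/4+(\mathbb E\hat m^2\cdot\mathbb P[\hat m>m/4])^{1/2}$. So $\hat m>n/4$ has probability at least $(1-\gamma)\,100/(16K)\ge3/K$ on $H_1$. By Markov's inequality, it has probability at most $\gamma+0.16/K$ on $H_0$. The difference exceeds $\gamma$, a contradiction. ∎

*Proof of Theorem 5.* There are three steps.

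1. Given a private sketch, the elements added after the first $N$ have a spread distribution (Lemma 7). As a result, the likelihood of the sketch barely changes when those elements are drawn from a random weighted pool (Lemma 8).
2. We choose two distributions of weights with equal low moments (Lemma 9). They give histories of very different cardinalities (Lemma 10).
3. We pass from one distribution to the other, one element at a time, and show that the sketches barely change (Lemma 11).

Lemmas 10 and 11 give the two claims with errors $O(n^{-1/2})$. These are below $n^{-1/3}$ when $C$ is large. ∎

For the rest of this section and in Appendices A–C, put $\delta=n^{-2}$ and
$$w=2n,\quad \ell=\lceil256dKN\rceil,\quad L=N+\ell,\quad B=2e^\varepsilon L,\quad \Lambda=32Kd^2,\quad q=\lceil4\log_2n\rceil.$$
Then $d\le q$ and $L\le2\ell$. For large $C$, condition (2) gives
$$\theta:=\frac{\ell B\Lambda}{w}\le\frac1{200q}. \tag{3}$$
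In particular, $d\ell\le\sqrt n$ and $B,\Lambda\le n$.

### 5.1 Privacy spreads the posterior

A nonnegative measure $\sigma$ on subsets of $\mathcal U$ is *$B$-spread* if, for all $Y\subseteq\mathcal U$,
$$\sum_{A\supseteq Y}\sigma(A)\le|Y|!\,(B/u)^{|Y|}.$$
Taking $Y=\varnothing$ shows that its total mass $\|\sigma\|$ is at most 1.

Privacy of the final sketch only controls singletons $Y$. To control larger sets, we use the privacy of the intermediate sketches.

Let $x_1,\dots,x_L$ be independent uniform elements, and let $S_j$ be the sketch after the first $j$ have been added. Let $\mathcal I_j$ be the event that $x_1,\dots,x_j$ are distinct, and put $A_j=\{x_{N+1},\dots,x_j\}$.

**Lemma 7.** *There is an event $\mathcal G\subseteq\mathcal I_L$, determined by the elements $x_j$ and the sketches $S_j$, such that*
$$\mathbb P[\neg\mathcal G]\le\beta:=L^4/u+2L^2\delta$$
*and such that $\sigma_s(A)=\mathbb P[\mathcal G,\,A_L=A\mid S_L=s]$ is $B$-spread for every $s$ of positive probability.*

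*Proof.* For $N<j\le L$, say that $s$ *exposes* $t$ at time $j$ if
$$\sum_{i\le j}\mathbb P[x_i=t,\,S_j=s]>\frac Bu\,\mathbb P[S_j=s].$$
Let $\mathcal S_{j,t}$ be the set of such $s$. Let $a_j$ be the expected number of $i\le j$ for which $S_j$ exposes $x_i$ at time $j$. By definition, $a_j\ge\frac Bu\sum_t\mathbb P[S_j\in\mathcal S_{j,t}]$. Splitting according to $\mathcal I_j$ and using (1),
$$a_j\le j\,\mathbb P[\neg\mathcal I_j]+\sum_t\frac ju\big(e^\varepsilon\,\mathbb P[S_j\in\mathcal S_{j,t}]+\delta\big)\le\frac{L^3}{2u}+\frac{a_j}2+L\delta .$$
Hence $a_j\le L^3/u+2L\delta$.

Let $\mathcal G_j$ be the event that $\mathcal I_j$ holds and that, for each $i\in(N,j]$, the sketch $S_i$ exposes none of $x_1,\dots,x_i$ at time $i$. Put $\mathcal G=\mathcal G_L$. A union bound gives $\mathbb P[\neg\mathcal G]\le\beta$.

We prove by induction on $r=|Y|$ that, for all $N\le j\le L$ and all $s$,
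$$\mathbb P[\mathcal G_j,\,Y\subseteq A_j,\,S_j=s]\le r!\,(B/u)^r\,\mathbb P[S_j=s]. \tag{4}$$
This is clear for $r=0$. For $r\ge1$, the left side vanishes if $j=N$, or if $s$ exposes a member of $Y$ at time $j$.

Otherwise, consider the first time $i$ at which $Y\subseteq A_i$. Then $x_i$ is some $t\in Y$, and $Y\setminus\{t\}\subseteq A_{i-1}$. Given $S_{i-1}$, the pair $(x_i,S_j)$ is independent of the earlier elements and sketches. Applying the induction hypothesis to each value of $S_{i-1}$ therefore gives
$$\mathbb P[\mathcal G_{i-1},\,Y\setminus\{t\}\subseteq A_{i-1},\,x_i=t,\,S_j=s]\le(r-1)!\,(B/u)^{r-1}\,\mathbb P[x_i=t,\,S_j=s].$$
Sum over $i$, using that $s$ does not expose $t$, and then over the $r$ choices of $t$. This proves (4), and the case $j=L$ is the lemma. ∎

Call random variables $(\xi_t)_{t\in\mathcal U}$ *admissible* if they are independent, have mean 1, and lie in $[0,\Lambda u/w]$. Write $X_A=\prod_{t\in A}\xi_t$. To a measure $\sigma$ we associate
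$$F=\sum_A\sigma(A)X_A,\qquad F^{-t}=\sum_{A\not\ni t}\sigma(A)X_A,\qquad G^t=u\sum_{A\ni t}\sigma(A)X_{A\setminus\{t\}}.$$
Thus $F=F^{-t}+\xi_tG^t/u$, and neither $F^{-t}$ nor $G^t$ depends on $\xi_t$.

**Lemma 8.** *Let $(\xi_t)$ be admissible. Let $\sigma$ be a $B'$-spread measure on sets of size at most $\ell$, where $B'\le B$. Then:*

1. $\mathbb P[F\le\|\sigma\|-\frac15]\le2^{-q}$.
2. $\mathbb E[F\,1_{F>8}]\le2^{-q}\,\mathbb EF$ *and* $\mathbb E[G^t\,1_{G^t>8B'}]\le2^{-q}\,\mathbb EG^t$.

See Appendix A for the proof.

### 5.2 Two histories with different cardinalities

**Lemma 9.** *There are finitely supported distributions $\pi_0$ on $[0,\Lambda]$ and $\pi_1$ on $[1,\Lambda]$ whose first $d$ moments agree. Their common mean $\mu$ lies in $[1,2d]$, and $\pi_0$ gives mass at least $1-1/(8K)$ to zero.*

See Appendix B for the proof. Put $k=2\mu w/\ell$. For $b\in\{0,1\}$, we build $H_b$ as follows.

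1. Put each $t\in\mathcal U$ in a *pool* independently with probability $w/u$. Give pool elements independent weights $\lambda_t\sim\pi_b$, and give all others weight 0. The variables $\xi_t=\lambda_tu/(w\mu)$ are admissible.
2. In a sequence of $L$ distinct elements, call the first $N$ its *head*, and the set of the last $\ell$ its *tail*. For each such sequence independently, create a Poisson number of copies with mean $ku^{-L}X_A$, where $A$ is its tail. Call these copies *streams*.
3. Add each stream to its own empty sketch, and merge the results one after another in uniformly random order.

The heads bring each sketch into the range where it must be private. They are short enough for the tails to determine the cardinality gap.

**Lemma 10.** *The bounds in the first claim of Theorem 5 hold except with probability $O(n^{-1/2})$.*

See Appendix C for the proof.

### 5.3 The two histories have almost the same sketch

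Let $\bar\sigma(A)=\mathbb P[\mathcal I_L,\,A_L=A]$. This measure is $\ell$-spread, since a uniform $\ell$-set contains $Y$ with probability at most $(\ell/u)^{|Y|}$. Write $\bar F,\bar G^t$ for its polynomials, and $F_s,F_s^{-t},G_s^t$ for those of $\sigma_s$.

Put $Q(s)=\mathbb P[S_L=s]$. Since $\sum_sQ(s)\sigma_s\le\bar\sigma$, we have
$$\sum_sQ(s)G_s^t\le\bar G^t,\qquad\mathbb E\bar G^t\le\ell. \tag{5}$$

**Lemma 11.** *The multisets of stream sketches in $H_0$ and $H_1$ are at statistical distance $O(n^{-1/2})$. Hence so are the merged sketches.*

*Proof.* In both histories, the merged sketch is the same randomized function of the multiset. So it suffices to prove the first statement.

*Step 1: Discarding exceptional streams.* Call $s$ *heavy* if $\|\sigma_s\|\ge1/2$. Discard a stream if its run violates $\mathcal G$ or if its final sketch is not heavy. We have
$$\sum_{s\text{ not heavy}}Q(s)\|\sigma_s\|\le\sum_sQ(s)(1-\|\sigma_s\|)\le\beta.$$
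Since $\mathbb EX_A=1$, the expected number of discarded streams is at most
$$2k\beta=O(d\ell^3/n^2+d\ell/n)=O(n^{-1/2}).$$

Given the weights, the numbers of remaining streams with each heavy sketch $s$ are independent Poisson variables with means $kQ(s)F_s$. It remains to compare these vectors of counts.

*Step 2: Comparing two Poisson mixtures.* Let $\nu(s)>0$ and $g(s)\ge0$ be summable, and put $\tau=\sum_sg(s)^2/\nu(s)$. Suppose that $\tau\Lambda^2\le1$. Let $R_\lambda$ be the likelihood ratio of independent Poisson counts with means $\nu+\lambda g$ against counts with means $\nu$.

Under the latter distribution, the Poisson generating function gives $\mathbb E[R_\lambda R_{\lambda'}]=e^{\lambda\lambda'\tau}$. Therefore
$$\mathbb E\Big(\int R_\lambda\,\mathrm d(\pi_0-\pi_1)\Big)^2=\sum_{j\ge0}\frac{\tau^j}{j!}\Big(\int\lambda^j\,\mathrm d(\pi_0-\pi_1)\Big)^2\le\sum_{j>d}\frac{(\tau\Lambda^2)^j}{j!}.$$
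By Cauchy–Schwarz, the mixtures over $\lambda\sim\pi_0$ and $\lambda\sim\pi_1$ are at distance at most $(\tau\Lambda^2)^{d/2}$.

*Step 3: Changing one element at a time.* Order $\mathcal U$, and replace $\pi_0$ by $\pi_1$ for one element after another. Every intermediate family $(\xi_t)$ is admissible.

The change at $t$ matters only if $t$ is in the pool, which has probability $w/u$. Condition on this event and on all other weights. The Poisson means are then $\nu(s)+\lambda_tg(s)$, where
$$\nu(s)=kQ(s)F_s^{-t},\qquad g(s)=\frac2\ell\,Q(s)G_s^t.$$

Call a heavy sketch $s$ *regular* if $F_s^{-t}\ge1/4$ and $G_s^t\le8B$. We first bound the effect of the other heavy sketches.

The restriction of $\sigma_s$ to sets avoiding $t$ is $B$-spread, and has mass at least $1/2-B/u\ge9/20$. So Lemma 8 gives $\mathbb P[F_s^{-t}<1/4]\le2^{-q}$. Harris's inequality [10] states that increasing functions of independent variables have nonnegative covariance. Since $G_s^t$ and $F_s^{-t}$ are increasing in the weights, it gives
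$$\mathbb E\big[G_s^t\,1_{F_s^{-t}<1/4}\big]\le2^{-q}\,\mathbb EG_s^t.$$
Together with the second part of Lemma 8 and (5), this yields
$$\mathbb E\sum_{s\text{ heavy, not regular}}g(s)\le4\cdot2^{-q}.$$

Set $g(s)=0$ for these sketches. On average over the other weights, this changes each of the two mixtures by at most $4\Lambda2^{-q}$. Their counts are now independent of $\lambda_t$ and of the other counts, and can be ignored.

By Lemma 8, $\bar G^t\le8\ell$ except with probability $2^{-q}$. In that case, $\sum_sg(s)\le16$ by (5). For regular $s$, we also have $g(s)/\nu(s)=G_s^t/(w\mu F_s^{-t})\le32B/w$. So the regular sketches satisfy
$$\tau\Lambda^2\le\frac{512B\Lambda^2}w=\frac{512\,\theta\Lambda}\ell\le\frac{64\,\theta d}N\le\frac1{2N}.$$
Step 2 bounds the remaining distance by $(2N)^{-d/2}\le n^{-2}$.

The change at $t$ thus costs at most $\frac wu(n^{-2}+9\Lambda2^{-q})$. The sum over all $t\in\mathcal U$ is $O(1/n)$. ∎

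## 6 Limits of the negative result

The bound of [5] takes effect at smaller cardinalities than Theorem 5, and it tolerates a larger $\delta$. This section shows that both differences are unavoidable once the axioms are dropped.

### 6.1 Keeping the axioms

For comparison, we restate the argument of [5] in a form that also covers biased estimators. Under their axioms, the sketch of a set $E$ has a distribution $\mathcal D_E$. Writing $\mathit{merge}$ as a bilinear product, $\mathcal D_E\mathcal D_{E'}=\mathcal D_{E\cup E'}$.

**Proposition 12.** *Assume these axioms and $\varepsilon$-sketch privacy above cardinality $N$. Merge the sketches of $r=\lceil2e^\varepsilon\ln n\rceil$ independent uniform $N$-sets. Adding any fixed set of $n$ elements changes the distribution of the result by at most $1/n$.*

*Proof.* The product is commutative and associative on the span of the $\mathcal D_E$. Let $\mathcal A$ be the average of $\mathcal D_E$ over all $N$-sets, and $\mathcal A_t$ the average over those containing $t$. By (1), $\mathcal R=\mathcal A-e^{-\varepsilon}\mathcal A_t$ is a nonnegative measure of mass $1-e^{-\varepsilon}$.

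Since $\mathcal A_t(\mathcal D_\varnothing-\mathcal D_{\{t\}})=0$, we have $\mathcal A^r(\mathcal D_\varnothing-\mathcal D_{\{t\}})=\mathcal R^r(\mathcal D_\varnothing-\mathcal D_{\{t\}})$. So adding $t$ moves $\mathcal A^r$ by at most $(1-e^{-\varepsilon})^r\le n^{-2}$. Adding further elements cannot increase a statistical distance, so the triangle inequality finishes the proof. ∎

With the axioms, constant-factor estimation therefore fails at cardinality $O(N\log N)$ for fixed $\varepsilon$.

### 6.2 Counting up to nearly $N^2$

**Theorem 13.** *For every $\varepsilon>0$, there are constants $c,C'>0$ with the following property. If $T\ge N\ge C'$ and $u\ge T^6$, then some mergeable summary with $\varepsilon$-sketch privacy above cardinality $N$ satisfies*
$$\mathbb P[m/5\le\hat m\le C'm]\ge0.9$$
*on every pattern with at most $T$ operations and cardinality $1\le m\le cN^2/\ln^9T$.*

The summary cuts each stream into segments, and uses the elements of a segment as a key that hides information about later elements. If a segment has a large overlap with the others, the estimator can recover that information. The remaining segments are nearly disjoint, so it is enough to count them. Appendix D gives the construction and the proof.

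Take $T=N^3$ and $K=10C'$. For some $c'>0$ and all $n\le c'N^2/\ln^9N$ above an absolute constant, this summary distinguishes any two invariant histories satisfying the first claim of Theorem 5. So the factor $N^2$ in (2) is optimal up to logarithms.

The summary is private only in the sense of Definition 4. It need not protect merged sketches or streams with repetitions, and we do not propose it for practical use.

### 6.3 Allowing a larger probability of privacy loss

With the axioms, the negative result of [5] extends to every $\delta<1/2$. Without them, it already fails at $\delta=2/N$ in sufficiently large universes.

**Proposition 14.** *Let $2\le b\le N$, and let $\mathcal U$ be a vector space over $\mathbb F_2$ with $u\ge8N^3$. Some mergeable summary has $(0,b/N)$-sketch privacy above cardinality $N$ and satisfies*
$$\mathbb P[(1-1/b)m\le\hat m\le m+b]\ge1-2^m/u$$
*on every pattern of cardinality $m$ with at most $u^{1/3}$ operations.*

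*Proof.* A sketch holds a set, called the buffer, and a subspace $V$. Adding an element puts it in the buffer. Merging unites the buffers and sums the subspaces. Whenever the buffer has at least $b$ elements, it is *flushed*: its pairwise differences are added to $V$, and it is emptied. The estimate is $\dim V$ plus the size of the buffer. A sketch also counts its operations, and is erased after more than $u^{1/3}$ of them.

The $m$ elements are linearly independent with probability at least $1-2^m/u$. Join two elements if they were ever flushed together. Then $\dim V$ is the number of flushed elements minus the number of components they form. Each component has at least $b$ elements, which gives the accuracy bound.

For privacy, take $N\le j\le u^{1/3}$. Given $t\in E$, the target ends in the buffer with probability at most $(b-1)/N$. Translating a flushed block does not change the sketch. So, for independent uniform elements, fixing one flushed element to be $t$ does not change the distribution of the sketch. Replacing the two conditional experiments by independent sampling costs at most $2j^2/u\le1/N$ in total. ∎

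## 7 Conclusion

The conflict between sketch privacy and precision does not depend on any algebraic property of sketches. It arises as soon as elements are inserted one at a time and the resulting sketches are combined. What the axioms determine is where accuracy is lost: by cardinality $O(N\log N)$ with them, and at $\tilde\Theta(N^2)$ without them, for histories of polynomial length.

Several questions remain open. Our two bounds differ by logarithmic factors. Theorem 13 gives only a constant-factor approximation, on histories of bounded length. We also do not know whether requiring privacy for every pattern lowers the exponent 2.

## A Proof of Lemma 8

Put $\rho=\Lambda u/w$. Since $\mathbb E\xi_t^j\le\rho^{j-1}$ for $j\ge1$, any sets $A_0,\dots,A_r$ satisfy
$$\mathbb E\prod_{i=0}^rX_{A_i}\le\prod_{i=1}^r\rho^{|A_i\cap(A_0\cup\dots\cup A_{i-1})|}. \tag{6}$$

*Step 1: Upper tails.* Let $|Z|\le q\ell$. Bound $\rho^{|A\cap Z|}$ by $\sum_{Y\subseteq A\cap Z}\rho^{|Y|}$. Spreadness and the inequality $\binom{|Z|}r\,r!\le|Z|^r$ give
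$$\sum_A\sigma(A)\rho^{|A\cap Z|}\le\sum_{r\ge0}(q\theta)^r\le4.$$
If $t\notin Z$, applying spreadness to $Y\cup\{t\}$ gives
$$u\sum_{A\ni t}\sigma(A)\rho^{|A\cap Z|}\le B'\sum_{r\ge0}(r+1)(q\theta)^r\le4B'.$$

Expand $F^{q+1}$ and $(G^t)^{q+1}$, apply (6), and sum over $A_q,\dots,A_1$ in turn. We obtain $\mathbb EF^{q+1}\le4^q\,\mathbb EF$ and $\mathbb E(G^t)^{q+1}\le(4B')^q\,\mathbb EG^t$. The second claim follows, because $x\,1_{x>a}\le x^{q+1}/a^q$ for $x\ge0$.

*Step 2: Lower tail.* We follow the proof of Janson's inequality. For a set $A$, let $F_A$ be the sum of the terms of $F$ whose sets meet $A$. By (6) and spreadness, if $|A|\le\ell$,
$$\mathbb E[X_AF_A]\le\sum_{r\ge1}\theta^r\le2\theta.$$

Reweighting the probability space by $X_A$ gives another product measure, and does not change the distribution of $F-F_A$. For $z\ge0$, Harris's inequality under this measure gives
$$\mathbb E[X_Ae^{-zF}]\ge\mathbb E[X_Ae^{-zF_A}]\cdot\mathbb E[e^{-z(F-F_A)}]\ge(1-2\theta z)\,\mathbb Ee^{-zF}.$$
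Summing against $\sigma$ yields $-\frac{\mathrm d}{\mathrm dz}\ln\mathbb Ee^{-zF}\ge\|\sigma\|-2\theta z$. Hence $\mathbb Ee^{-zF}\le e^{-z\|\sigma\|+\theta z^2}$.

Markov's inequality with $z=1/(10\theta)$ bounds the probability in the first claim by $e^{-1/(100\theta)}$. By (3), this is at most $2^{-q}$. ∎

## B Proof of Lemma 9

Put $J=32K$. Lagrange interpolation at the points $i^2J$, for $0\le i\le d$, gives coefficients $c_i$ such that
$$f(1)=\sum_{i=0}^dc_if(i^2J)$$
for all polynomials $f$ of degree at most $d$. Here $c_0=\prod_{j=1}^d(1-1/(j^2J))>0$. For $i\ge1$,
$$|c_i|\le\frac1{i^2J}\prod_{1\le j\le d,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{i^2J}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{i^2J}.$$

Form one measure with mass $c_i$ at $i^2J$ for each positive $c_i$. Form another with mass 1 at the point 1, and mass $|c_i|$ at $i^2J$ for each negative $c_i$. Their moments of order $0,\dots,d$ agree, and their common total mass is at least 1. Normalize them to obtain $\pi_0$ and $\pi_1$.

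Then $\pi_1$ is supported on $[1,\Lambda]$, so $\mu\ge1$. The mean of $\pi_0$ is at most $\sum_{i\ge1}|c_i|\,i^2J\le2d$. Its mass outside zero is at most $\sum_{i\ge1}2/(i^2J)\le1/(8K)$. ∎

## C Proof of Lemma 10

*Step 1: Typical weights.* Call the pool and its weights *typical* if:

- the pool has between $1.8n$ and $2.2n$ elements;
- $1/2\le\bar F\le8$;
- $\bar G^t\ge\ell/2$ for every $t$ in the pool.

Each condition fails with probability $O(1/n)$. For the first, use Chebyshev's inequality. For the second, use Lemma 8 and $\|\bar\sigma\|=\mathbb P[\mathcal I_L]\ge0.9$.

For the third, $\bar G^t/\ell$ is the polynomial $F$ of the measure $A\mapsto\frac u\ell\bar\sigma(A\cup\{t\})$ on sets avoiding $t$. This measure is $\ell$-spread and has mass $\mathbb P[\mathcal I_L]$. Since $\bar G^t$ is independent of whether $t$ is in the pool, Lemma 8 bounds the failure probability by $w2^{-q}$.

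*Step 2: The number of streams.* Given typical weights, this number is Poisson with mean $k\bar F\in[k/2,8k]$, where $\sqrt n\le k\le8dn/\ell$. It lies between 1 and $16k$ except with probability $O(n^{-1/2})$.

In that case, $|H_b|\ge L\ge KN$, and there are at most $16k(L+1)\le400dn$ operations. The heads contain at most $16kN\le n/(2K)$ elements. In particular, $|H_1|\le3n$.

*Step 3: The tails in $H_0$.* Tails contain only elements of nonzero weight. The number of these is binomial with mean at most $n/(4K)$. It exceeds $n/(2K)$ with probability at most $4K/n=O(n^{-1/2})$. Otherwise, $|H_0|\le n/K$.

*Step 4: The tails in $H_1$.* Fix typical weights. The number of tails containing a pool element $t$ is Poisson with mean $I_t=2\lambda_t\bar G^t/\ell\ge1$. So the expected size of the union of the tails is at least $1.8n(1-1/e)\ge1.1n$.

Let $I_{tt'}$ be the mean number of tails containing both $t$ and $t'$. The events that $t$ and $t'$ appear in some tail have covariance
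$$e^{-I_t-I_{t'}+I_{tt'}}(1-e^{-I_{tt'}})\le I_{tt'}.$$
The size of the union therefore has variance at most $\sum_{t,t'}I_{tt'}=\ell^2k\bar F\le64d\ell n$. By Chebyshev's inequality, it is at least $n$ except with probability $O(d\ell/n)=O(n^{-1/2})$. ∎

## D Proof of Theorem 13

Put
$$\eta=\min(\varepsilon,1)/5,\qquad h=\lfloor\eta N/2\rfloor,\qquad D=\lceil\log_2T\rceil,\qquad\kappa=\eta/D.$$

*Step 1: The hash function.* A hash value specifies a *cell* in $\{1,\dots,N\}$, a list of $D$ *signs* in $\{\pm1\}$, and a *level* in $\{1,\dots,D\}$. For a uniform hash value, these are independent, the cell and signs are uniform, and the level is at least $z$ with probability $2^{1-z}$. This needs $N2^{2D-1}\le2T^3$ hash values.

Fix a public map from $\mathcal U$ to hash values whose preimage sizes differ by at most one. After excluding up to $T+1$ elements, a uniform remaining element takes each hash value with probability within a factor $1\pm O(T^4/u)$ of uniform.

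We may thus treat the hashes of at most $T$ distinct random elements as independent and uniform, at the cost of a factor $1\pm O(1/T)$ in every probability. This remains true if those elements must avoid a given target.

*Step 2: The summary.* A *segment* has $N$ cells, each with $D$ slots. A slot holds a *label* in $\{0,\dots,D\}$ and a *bit* in $\{\pm1\}$. In a new segment, all labels and bits are independent and uniform, and a uniformly random set of $2h$ cells is marked *free*.

The state of a stream is a list of closed segments and one open segment. An element $x$ is processed in two steps.

- **Write.** If the cell of $x$ is free in the open segment, unmark it. For each $r$, redraw the bit in its slot $r$ with mean $\kappa$ times the $r$-th sign of $x$. We call $x$ a *writer* of the segment. After the $h$-th write, remove all marks, close the segment, and open a new one.
- **Scramble.** In every closed segment of the stream, redraw uniformly each bit whose label equals the level of $x$. We say that $x$ scrambles these segments.

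A stream is stored in the clear until it has $N$ distinct elements. These are then processed in order, the scramble step is repeated for each of them, and the clear copy is deleted.

A sketch is a list of stream states, initially one empty stream. Merging concatenates lists, and adding an element feeds it to the last stream. A sketch counts its operations and is erased when the count exceeds $T$.

*Step 3: Privacy.* Only streams of $j$ distinct elements with $N\le j\le T$ matter. Call a random state *flat* if, given its number of closed segments and its number $f$ of free cells, its labels, bits and set of free cells are independent and uniform.

Fix all levels. An element with uniform cell and signs writes with probability $f/N\le\eta$, and leaves a flat state flat. Closing and scrambling also preserve flatness. So the final distribution $\Pi_j$ does not depend on the levels.

Now also fix the cell and signs of one element. It still writes with probability $f/N$, because the set of free cells is uniform. Given whether it writes, and before any closing, the state differs from a flat one in at most two ways. First, the free cells avoid one given cell, which multiplies probabilities by at most $1/(1-\eta)$. Second, $D$ bits are biased, which multiplies them by at most $(1+\kappa)^D\le e^\eta$.

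All later steps are the same in both experiments, so this bound persists. By Step 1, every sketch $s$ satisfies
$$\mathbb P_j[M=s\mid t\in E]\le(1+O(1/T))\,\frac{e^\eta}{1-\eta}\,\Pi_j(s),$$
$$\mathbb P_j[M=s\mid t\notin E]\ge(1-O(1/T))\,\Pi_j(s).$$
Since $e^\eta/(1-\eta)\le e^{\varepsilon/2}$, privacy follows for large $C'$.

*Step 4: The estimate.* Let $R_1$ be the set of all closed segments. Put $\Delta_r=2^{D+1-r}$ and $\alpha=\kappa^2/(D+1)^2$.

In round $r=1,\dots,D$, let $v_{i,z}\in\{-1,0,1\}^N$ list the slot-$r$ bits of segment $i$, with zero wherever the label is not $z$. For $i\in R_r$ and $0\le z\le D$, compute
$$Y_{i,z}=\frac1{\alpha h}\Big\langle v_{i,z},\sum_{j\in R_r\setminus\{i\}}v_{j,0}\Big\rangle.$$
*Remove* every $i$ with $Y_{i,0}\ge\Delta_r/4$. For each removed $i$, *report* all levels $z\ge1$ with $Y_{i,z}<\Delta_r/10$. The segments that are not removed form $R_{r+1}$.

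Let $m_0$ be the number of distinct elements stored in the clear, and let $z^*$ be the largest reported level. Output
$$\hat m=m_0+2N|R_{D+1}|+2^{z^*},$$
omitting the last term if no level is reported.

*Step 5: Analysis of the rounds.* Condition on the cells and levels of all elements, and on the initial free set of every segment. This fixes the set $W_i$ of $h$ writers of each closed segment $i$. In round $r$, define
$$\deg(i)=\frac1h\sum_{j\in R_r\setminus\{i\}}|W_i\cap W_j|.$$

We show inductively that, with high probability, all degrees in $R_r$ are at most $\Delta_r$. This holds for $r=1$, since $|R_1|\le T\le\Delta_1$. Whenever it holds, Cauchy–Schwarz gives
$$(h|R_r|)^2\le m\sum_{i,j\in R_r}|W_i\cap W_j|\le mh|R_r|(1+\Delta_r),$$
and so
$$|R_r|\le2\Delta_rm/h. \tag{7}$$

The data in slot $r$ are independent of earlier rounds, and independent across cells. The mean of $Y_{i,z}$ is zero if an element of level $z$ scrambled segment $i$, and is $\deg(i)$ otherwise.

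The inner product defining $Y_{i,z}$ is a sum of $N$ independent terms, each at most $|R_r|$ in absolute value. Bits of different segments are uncorrelated unless they have the same writer. So the variance of this sum is at most
$$N|R_r|+h|R_r|\Delta_r\le4N\Delta_r^2m/h.$$
Bernstein's inequality and (7) now give, for small enough $c$,
$$\mathbb P\big[|Y_{i,z}-\mathbb EY_{i,z}|>\Delta_r/20\big]\le2\exp\Big(-\Omega_\varepsilon\Big(\frac{N^2}{D^8m}\Big)\Big)\le T^{-3}.$$

Suppose no such deviation occurs in round $r$. Retained segments then have degree at most $0.3\Delta_r\le\Delta_{r+1}$, which continues the induction. Removed segments have degree at least $\Delta_r/5$. So each of them reports exactly the levels of the elements that scrambled it. There are at most $TD(D+1)$ tests, so all rounds succeed with probability at least $0.99$.

*Step 6: Accuracy.* A sequence of $N$ distinct elements hits, on average, at least $2h(1-1/e)>1.26h$ of a given set of $2h$ cells. By the bounded differences inequality, it hits fewer than $h$ with probability $e^{-\Omega_\varepsilon(N)}$.

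Draw in advance a free set for each of the at most $T$ positions where a segment could start receiving elements. We have $\ln T\le(cN^2)^{1/9}$, because $m\ge1$. A union bound shows that, with probability at least $0.99$, every segment closes by the time it has received $N$ distinct elements. Assume that this holds.

Call an element *covered* if it scrambled a removed segment, and let $m'$ be the number of covered elements. If the first segment of a stream is removed, all elements of that stream are covered, thanks to the repeated scramble step.

Any other stream that is not in the clear begins with $a\ge1$ segments of $R_{D+1}$, followed by a removed or open segment. It contains at most $(a+1)N\le2aN$ uncovered elements. Hence
$$m\le m_0+2N|R_{D+1}|+m'.$$

Removal depends only on bits with label 0, which are never scrambled. So the set of covered elements is independent of the levels. If $m'\ge1$, their largest level $z$ satisfies $2^z>200m'$ with probability at most $0.01$, and $2^z<m'/5$ with probability at most $e^{-5}$. When all rounds succeed, $z=z^*$, and nothing is reported if $m'=0$.

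Finally, (7) gives $|R_{D+1}|\le2m/h$. Including the error from Step 1, we conclude that with probability at least $0.9$,
$$m/5\le\hat m\le(201+4N/h)\,m\le C'm.\qquad∎$$
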